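# An Exact Test on Stratified Sample Data Using Two Extra Clusters

Claude

*Autonomous unpublished manuscript*

## Abstract

A permutation test with ties broken at random rejects a true null hypothesis with probability exactly $\alpha$. The pseudo-permutation test of Toth (2017) for survey data is only approximate. We ask what is needed for an exact test that two groups have the same population mean. The outcome is bounded, and primary sampling units (PSUs) of fixed total weight are drawn with replacement from $H$ strata of comparable size. With the usual two PSUs per stratum, every exact test has power at most $2\alpha$ against every alternative. Two extra PSUs in total, placed in strata at random, remove this obstruction. They give a randomized $p$-value that is exactly uniform under every null population, and that is asymptotically equal to the Wald $p$-value when the variance estimate is of order $1/H$. For equal strata the construction is sharp in two respects. One extra PSU permits a consistent exact test, but not one with the local power of the Wald test. The two extra PSUs need only be drawn with a probability $\varepsilon$ satisfying $\varepsilon\sqrt H\to\infty$, whereas $\varepsilon\sqrt H\to0$ is not enough.

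## 1 Introduction

The attraction of a permutation test is that its rejection probability under the null hypothesis is known at every sample size (Hoeffding, 1952). Survey data usually lack the exchangeability behind this property, so analysts rely on large-sample tests (Krewski and Rao, 1981). Toth (2017) proposed permuting estimated cluster effects and weighted residuals. He notes that the result is not a true permutation test, and that it loses power even when the design is uninformative. This leaves open whether a better adjustment of the data could be both exact and powerful.

Earlier work does not settle the question. Inverse sampling (Hinkins et al., 1997) turns a stratified sample into a simple random sample, but one no larger than the smallest stratum sample. Dutz and Zhang (2025) show that several one-sample hypotheses admit no test based on group invariance, which leaves other exact tests possible. The closest work is McCormack (2025), who treats power functions as polynomials to find when unbiased tests exist for a multinomial sample. Related methods for similar tests go back to Wijsman (1958) and Linnik (1968). We borrow this algebraic viewpoint, but study attainable power when there are many small strata and the allocation may be random.

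Our main result is that, under the sampling assumptions below, adding two randomly placed PSUs to a two-per-stratum design raises the power of exact tests from at most $2\alpha$ to asymptotically that of the Wald test. Lower bounds show that the number two and the random placement are both needed. Randomized or supplemented designs have been used before to make variances estimable (Fuller, 1970; Zinger, 1980). We use the supplement to estimate, without bias, the whole error of a normal approximation.

Section 2 describes the design and proves the lower bounds. Section 3 constructs the tests. Section 4 applies the results to two populations, and Section 5 discusses their limits.

## 2 Exact Tests

### 2.1 Data from a Stratified Sample Design

Each population unit has an outcome $Y\in[0,1]$ and a group label $G\in\{0,1\}$, both observed only on the sample. There are $H$ strata with known population shares $W_h>0$, where $\sum_hW_h=1$. We assume the following throughout.

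1. The allocation $\mathbf r=(r_1,\dots,r_H)$ is fixed or is drawn from a known distribution. Given $\mathbf r$, stratum $h$ supplies $r_h$ PSU records $X_{h1},\dots,X_{hr_h}$ with distribution $P_h$, and all records are independent.
2. The weights of the units in a record add to a constant fixed by the design.

These hold, for example, when PSUs are drawn with replacement with probability proportional to size and are then subsampled at random. A *population* is any list $P=(P_1,\dots,P_H)$ of distributions of records. The *standard design* has $r_h=2$ for all $h$. We write $R_h$ for the largest value that $r_h$ can take, assumed finite.

Let $t(X)\in[0,1]^3$ be the weighted mean of $(Y,G,YG)$ in the record $X$. The population mean of this vector is $\tau=\sum_hW_hE_{P_h}t$. Put
$$D(y,g,z)=z-yg,\qquad \Delta=D(\tau).$$
Then $\Delta$ is the population covariance of $Y$ and $G$, so $|\Delta|\le1/4$. The null hypothesis of equal group means is $\Delta=0$. When residuals are taken from the overall weighted mean, as in Toth's application, his statistic is proportional to the plug-in estimate of $\Delta$.

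A test $\phi\in[0,1]$ may depend on the allocation, the records and auxiliary randomization. Its power is $\beta(P)=E_P\phi$, with the expectation taken over all three. For $0<\alpha<1$, the test is *exact* if $\beta(P)=\alpha$ whenever $\Delta=0$.

Suppose that some adjustment of the sample, possibly a random one, has a distribution invariant under a finite group for every null population. The resulting permutation test with random tie-breaking is exact (Hoeffding, 1952), and its usual conservative version rejects no more often. Our bounds on power therefore cover every true permutation test.

### 2.2 A Bound for the Standard Design

For $u,v\in\{0,1\}$, fix a *pure* record $x_{uv}$ in which every unit has $Y=u$ and $G=v$. Given a population $P$, let $\mathcal F(P)$ be the family of populations whose $h$th stratum is a mixture of $P_h$ and the four pure records. The coordinates of stratum $h$ are the mixing weight $\ell_h$ of $P_h$ and the mean $(y_h,g_h,z_h)$ of $t$. The vectors $t(x_{uv})=(u,v,uv)$ are affinely independent, so all the mixing weights are affine functions of these coordinates.

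**Lemma 2.1.** *On $\mathcal F(P)$, the power of an exact test is $\beta=\alpha+\Delta Q$, where $Q$ is a polynomial of degree at most $R_h-2$ in the coordinates of stratum $h$. If some $R_h\le1$, then $Q=0$.*

*Proof.* The power is a polynomial of degree at most $R_h$ in the coordinates of stratum $h$. Since
$$\Delta=\sum_hW_hz_h-\Big(\sum_hW_hy_h\Big)\Big(\sum_hW_hg_h\Big)$$
is linear in $z_1$ with constant coefficient, we can write $\beta-\alpha=\Delta Q+Q_0$ with $Q_0$ free of $z_1$.

At the point where every $\ell_h=0$ and $(y_h,g_h,z_h)=(\frac12,\frac12,\frac14)$, each pure record has weight $1/4$ and $\Delta=0$. Take the coordinates other than $z_1$ near this point, with all $\ell_h>0$, and solve $\Delta=0$ for $z_1$. This gives a null population. Hence $Q_0$ vanishes on an open set, so $Q_0=0$. Finally, $\Delta$ has degree two in each stratum because of the term $W_h^2y_hg_h$, and degrees add under multiplication. $\square$

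**Proposition 2.2.** *Suppose the strata with $R_h\le2$ have total share $\omega>0$. Then every exact test satisfies*
$$|\beta(P)-\alpha|\le 2|\Delta|/\omega\quad\text{for every }P.$$
*If $\omega=1$, as in the standard design, then $\beta(P)\le2\alpha$ for every $P$.*

The first bound shows that extra PSUs in predetermined strata are of little use. With equal shares and a fixed allocation, nontrivial power at $|\Delta|=O(H^{-1/2})$ requires a third PSU in all but $O(\sqrt H)$ strata.

*Proof.* By Lemma 2.1, $Q$ does not depend on the strata with $R_h\le2$. Replace each of them first by the equal mixture of $x_{11}$ and $x_{00}$, and then by the equal mixture of $x_{10}$ and $x_{01}$. The two values of $\Delta$ differ by $\omega/2$, while the two powers differ by at most one. Thus $|Q|\le2/\omega$.

If $\omega=1$, the two values of $\Delta$ are $\pm1/4$. Nonnegativity of the power gives $|Q|\le4\alpha$, so $\beta(P)\le\alpha+4\alpha|\Delta|\le2\alpha$. $\square$

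### 2.3 A Bound for Supplemented Designs

Let $P^\theta$ be the following population. In every stratum the records are pure, $G$ is a fair coin, and independently $Y=G$ with probability $(1+\theta)/2$. Here $\Delta=\theta/4$. The strata are identical, so the stratification is uninformative.

**Proposition 2.3.** *Suppose that $W_h=1/H$ and $R_h\le4$ for every $h$, and let*
$$\gamma=\sum_{h:\,R_h=4}\Pr(r_h\ge3).$$
*Then every exact test satisfies, for $0<\theta\le1/5$,*
$$1-\beta(P^\theta)\ \ge\ (1-\alpha)\Big\{\frac1{12H\theta^2+3}-e^{-H/8}\Big\}-\frac{\gamma H\theta}{3}.\tag{1}$$

If one PSU is added to the standard design, or even one to every stratum, then $\gamma=0$. If two PSUs are added with probability $\varepsilon$, and none otherwise, then $\gamma\le2\varepsilon$. At $\theta$ of order $H^{-1/2}$, the last term of (1) is then negligible when $\varepsilon\sqrt H\to0$.

The proof applies the test to negatively dependent records. Its rejection probability must still be at most one, and this yields a differential inequality.

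*Proof.* Let the parameter of $P^\theta$ take a separate value $c_h$ in each stratum. Write $\bar c=H^{-1}\sum_hc_h$ and $\partial_h=\partial/\partial c_h$. After absorbing a factor $1/4$ into $Q$, Lemma 2.1 gives
$$\beta(\mathbf c)=\alpha+\bar c\,Q(\mathbf c),\qquad \partial_h^3Q=0,\qquad \partial_h^3\beta=\frac3H\,\partial_h^2Q.\tag{2}$$
Moreover, $\partial_h^2Q=0$ when $R_h\le3$.

Generate four records in each stratum, of which the design reveals the first $r_h$. Give a record the sign $s_{hk}=1$ if $Y=G$ and $s_{hk}=-1$ otherwise. Averaging over the labels and the auxiliary randomization gives
$$\beta(\mathbf c)=\sum_{\mathbf r}\Pr(\mathbf r)\,E_{\mathbf c}\,\phi_{\mathbf r}(\mathbf s),$$
where $\phi_{\mathbf r}\in[0,1]$ uses only the revealed signs.

The four signs of a stratum have mass function $m_c(\mathbf s)=\prod_{k=1}^4(1+cs_k)/2$, and
$$\Big(1-\frac\kappa2\partial_c^2\Big)m_c(\mathbf s)=m_c(\mathbf s)\Big\{1-\kappa\sum_{k<l}\frac{s_ks_l}{(1+cs_k)(1+cs_l)}\Big\}.\tag{3}$$
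For $|c|\le1/4$ the sum in braces is at most $6\cdot16/9<12$. So (3), which sums to one over $\mathbf s$, is a probability mass function for $0\le\kappa\le1/12$. Define
$$\Lambda_\kappa=\prod_h\Big(1-\frac\kappa2\partial_h^2\Big),$$
and let $\Lambda_\kappa^{(h)}$ omit the $h$th factor. From now on, functions are evaluated at $\mathbf c=\theta\mathbf 1$ with $|\theta|\le1/4$. Since $\Lambda_\kappa\beta$ is a rejection probability under (3), we have $\Lambda_\kappa\beta\le1$.

We next compare $\Lambda_\kappa Q$ with $Q$. The derivative $\partial_c^3m_c$ is a sum of 24 signed mass functions, each with sum zero and absolute sum one. Its integral against a function with values in $[0,1]$ is therefore at most 12 in absolute value. The integral is zero if the function uses at most two signs. Hence
$$|\Lambda^{(h)}_\kappa\partial_h^3\beta|\le12\Pr(r_h\ge3).$$
By (2),
$$\Big|\frac d{d\kappa}\Lambda_\kappa Q\Big|=\frac12\Big|\sum_{h:\,R_h=4}\Lambda_\kappa^{(h)}\partial_h^2Q\Big|\le2H\gamma.$$
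Thus $F(\theta)=(\Lambda_{1/12}Q)(\theta\mathbf 1)$ satisfies
$$|F(\theta)-Q(\theta\mathbf 1)|\le H\gamma/6.\tag{4}$$

Because $\partial_h^3Q=0$, the product rule gives $\Lambda_\kappa(c_hQ)=c_h\Lambda_\kappa Q-\kappa\,\partial_h\Lambda_\kappa Q$. With $N=12H$, the inequality $\Lambda_{1/12}\beta\le1$ becomes
$$\theta F(\theta)-F'(\theta)/N\le1-\alpha.$$
Multiply by $Ne^{-N\theta^2/2}$ and integrate from $\theta$ to $1/4$. This gives
$$F(\theta)\le e^{-N(1/16-\theta^2)/2}F(1/4)+(1-\alpha)\sqrt N\,M(\theta\sqrt N),$$
where $M(x)=e^{x^2/2}\int_x^\infty e^{-u^2/2}\,du$.

For $0<\theta\le1/5$ the exponential factor is at most $e^{-H/8}$. Also $F(1/4)\le4(1-\alpha)+H\gamma/6$, by (4) and $\beta\le1$. Using (4) once more,
$$\beta(P^\theta)-\alpha=\theta Q(\theta\mathbf 1)\le(1-\alpha)\big\{e^{-H/8}+\theta\sqrt N\,M(\theta\sqrt N)\big\}+\gamma H\theta/3.$$

Finally, $k(x)=(x^2+2)/(x^3+3x)$ satisfies $xk-k'=1+6/\{x^2(x^2+3)^2\}\ge1$ for $x>0$. Multiplying by $e^{-x^2/2}$ and integrating to infinity gives $M\le k$. Hence $xM(x)\le1-1/(x^2+3)$, which proves (1). $\square$

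## 3 Method and Conditions

The constructions start from the standard design and need one more condition, that no stratum is much larger than average.

3. There is a constant $A$ such that $W_h\le A/H$ for all $h$.

We write $t_{hk}=t(X_{hk})=(y_{hk},g_{hk},z_{hk})$ and
$$\bar t_k=\sum_hW_ht_{hk},\qquad \hat t=(\bar t_1+\bar t_2)/2.$$

### 3.1 A Test with One Extra PSU

Choose a stratum $J$ with $\Pr(J=h)=W_h$, and draw one more record from it.

**Proposition 3.1.** *Under Conditions 1–3, this design admits an exact test with*
$$1-\beta(P)\le\frac{K}{\alpha H\Delta^2}$$
*for every population with $\Delta\ne0$, where $K$ depends only on $A$.*

By Proposition 2.3, the inverse-square decay cannot be improved at local alternatives. The test averages over half-samples, in the manner of McCarthy (1969).

*Proof.* Let $(y',g',z')$ be the value of $t$ on the extra record, and put
$$U=D(\bar t_1),\qquad V=D(\bar t_2)+\tfrac12W_J(y_{J2}-y')(g_{J2}-g').$$
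We have $E\,D(\bar t_2)=\Delta-\sum_hW_h^2\operatorname{Cov}(y_{h2},g_{h2})$, and the second term of $V$ removes this bias. So $EV=\Delta$, and $V$ is independent of $U$.

Let $E_*$ average over independent fair swaps of the two original records in each stratum, with the data held fixed. For $b\ge H^{-1/2}$, define
$$\phi=\alpha+(1-\alpha)\,E_*\frac{UV}{U^2+b^2}.$$
Swaps preserve the sampling distribution, so $E\phi=\alpha$ when $\Delta=0$. It remains to choose $b$ so that $0\le\phi\le1$, and to bound the power.

Let $\mathbb E$ denote either $E_*$, with $x=D(\hat t)$, or $E$, with $x=\Delta$. In either case $\bar t_k-\mathbb E\bar t_k$ is a sum of independent centered vectors with entries bounded by $A/H$. Its sixth moments are therefore $O(H^{-3})$. Since $D$ is quadratic, $\xi=U-x$ and $\zeta=V-x$ satisfy
$$|\mathbb E\xi|+|\mathbb E\zeta|=O(H^{-1}),\qquad \mathbb E|\xi|^3+\mathbb E|\zeta|^3=O(H^{-3/2}),$$
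with constants depending only on $A$.

Put $w_0=x+ib$. Then $UV/(U^2+b^2)$ is the real part of
$$\frac{x+\zeta}{w_0+\xi}=\frac x{w_0}+\frac\zeta{w_0}-\frac{x\xi}{w_0^2}+\frac{x\xi^2}{w_0^2(w_0+\xi)}-\frac{\zeta\xi}{w_0(w_0+\xi)}.$$
As $|x|\le1$, the real parts of the second and third terms have expectation $O(H^{-1})/|w_0|^2$. As $|w_0|/|w_0+\xi|\le1+|\xi|/b$, the last two terms together have modulus at most $(\xi^2+|\zeta\xi|)(1+|\xi|/b)/|w_0|^2$. Hence, for some $K\ge1$ depending only on $A$,
$$\Big|\mathbb E\frac{UV}{U^2+b^2}-\frac{x^2}{x^2+b^2}\Big|\le\frac{K/H}{x^2+b^2}.$$

Take $b^2=K/(\alpha H)$. With $\mathbb E=E_*$, the expectation lies in $[-\alpha,1]$, so $\phi\in[0,1]$. With $\mathbb E=E$, we obtain $1-\beta\le(1-\alpha^2)b^2/(\Delta^2+b^2)\le b^2/\Delta^2$. $\square$

### 3.2 A Test with Two Extra PSUs

Write $d_h=t_{h1}-t_{h2}$ and $\nabla D(y,g,z)=(-g,-y,1)^T$. The usual linearization variance, Wald statistic and Wald $p$-value are
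$$v=\frac14\sum_hW_h^2\{\nabla D(\hat t)^Td_h\}^2,\qquad T=\frac{D(\hat t)}{\sqrt v},\qquad p_W=2\Phi(-|T|).$$

The *supplement* is drawn as follows. Choose a stratum $J_1$ with probabilities $W_h$. With probability $1/2$ set $J_2=J_1$, and otherwise choose $J_2$ independently with probabilities $W_h$. Then draw new records $X_1'$ and $X_2'$ from these strata.

**Proposition 3.2.** *Assume Conditions 1–3 and fix $\eta>0$. Suppose the supplement is drawn with probability $\varepsilon\in(0,1]$, independently of the original sample. Then there is a randomized $p$-value $p$ with the following properties.*

*(a) For every $H$ and every population with $\Delta=0$, $p$ is exactly uniform on $[0,1]$.*

*(b) For every sample with $Hv\ge\eta$,*
$$E\big(|p-p_W|\ \big|\ \text{data}\big)\le K(\varepsilon\sqrt H)^{-1/3},$$
*where $K$ depends only on $A$ and $\eta$.*

The restriction in (b) says that the estimated variance has its usual order $1/H$. It is not needed for (a). Proposition 2.3 shows that the two extra PSUs must be allowed to fall in the same stratum.

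The proof combines Stein's equation with the resampling of one coordinate, as in Stein (1986) and Chatterjee (2008). In those works the resampled value is a device for bounding an error. Here it is actually observed, so the error can be subtracted.

Let $Z$ be standard normal. Let $\lambda$ be the continuous function equal to zero on $[0,\eta/2]$, equal to one on $[\eta,\infty)$, and linear in between. A product containing $\lambda$ is taken to be zero wherever $\lambda=0$.

**Lemma 3.3.** *Under Conditions 1–3, let $f$ have Lipschitz constant at most $L$ and satisfy $Ef(Z)=0$. There is a randomized statistic $S_f$ of the supplemented sample, linear in $f$, such that $ES_f=0$ whenever $\Delta=0$, and*
$$|S_f-\lambda(Hv)f(T)|\le K_0L/\sqrt H$$
*for every sample and every value of the randomization. The constant $K_0$ depends only on $A$ and $\eta$.*

*Proof.* The function $\Psi(u)=e^{u^2/2}\int_u^\infty f(s)e^{-s^2/2}\,ds$ solves $u\Psi-\Psi'=f$. It satisfies $\|\Psi\|_\infty\le2L$, $\|\Psi'\|_\infty\le L$ and $\|\Psi''\|_\infty\le2L$ (Chen et al., 2011, Lemma 2.4). Differentiating the equation gives $|u\Psi'(u)|\le5L$. Set
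$$\Gamma(x,w)=\lambda(w)\,w^{-1/2}\,\Psi(x/\sqrt w).$$
With $x=\sqrt H\,D(\hat t)$ and $w=Hv$, define the following functions of the original sample:
$$q=\sqrt H\,\Gamma(x,w),\qquad n=\nabla D(\hat t),\qquad B=H\,\Gamma_x(x,w)\,nn^T.$$
Let $B_h$ be the value of $B$ after both records of stratum $h$ are replaced by $x_{00}$.

Draw $k_1,k_2$ independently and uniformly from $\{1,2\}$, and put $a_j=t_{J_jk_j}-t(X_j')$. A superscript $(j)$ means that a statistic is recomputed with $X_j'$ in place of $X_{J_jk_j}$. When $J_1\ne J_2$, the superscript $(12)$ means that both replacements are made. Subscripts $y$ and $g$ denote the first two coordinates of a vector. Define
$$C_1=\tfrac12a_1^T\big(qn-q^{(1)}n^{(1)}\big),$$
$$C_2=\begin{cases}\tfrac12a_{1y}a_{2g}\big(q-q^{(1)}-q^{(2)}+q^{(12)}\big),&J_1\ne J_2,\\[4pt]\dfrac{2W_{J_1}}{1+W_{J_1}}\,a_{1y}a_{2g}\,q,&J_1=J_2,\end{cases}$$
$$C_3=\tfrac14W_{J_1}a_1^TB_{J_1}a_1-\tfrac14\sum_hW_h^2\,d_h^TB_hd_h,$$
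and
$$S_f=D(\hat t)\,q-C_1-C_2+C_3.$$
Every term is linear in $f$.

*The mean.* Let $e=\hat t-\tau$. Given the original sample, $a_1$ has mean $e$. Exchanging $X_{J_1k_1}$ with $X_1'$ preserves the joint distribution and changes the sign of $a_1$. Therefore
$$EC_1=E(q\,n^Ta_1)=E(q\,n^Te).$$

Next let $\rho=2$ if $J_1\ne J_2$, and $\rho=2W_{J_1}/(1+W_{J_1})$ otherwise. On the event $\{J_1=h,J_2=h'\}$, this is $W_hW_{h'}$ divided by the probability of the event. Given the original sample and the two strata, $a_1$ and $a_2$ are independent. So $\rho\,a_{1y}a_{2g}$ has mean $e_ye_g$ given the original sample. When $J_1\ne J_2$ the two exchanges commute, and each changes the sign of only its own $a_j$. Therefore
$$EC_2=E(\rho\,a_{1y}a_{2g}\,q)=E(e_ye_g\,q).$$

Given $J_1=h$, the vector $a_1$ has the distribution of $d_h$, and both are independent of $B_h$. Hence $EC_3=0$. Since $D(\tau)=D(\hat t)-n^Te-e_ye_g$ identically, we conclude that
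$$ES_f=\Delta\,Eq.$$

*The uniform bound.* All constants below depend only on $A$ and $\eta$. On the region $|x|\le\sqrt H$, $w\ge0$, the bounds on $\Psi$ give
$$|\Gamma|+|\Gamma_x|+|\Gamma_{xx}|+|\Gamma_w|=O(L),\qquad|\Gamma_{xw}|=O(L\sqrt H).$$
Where a derivative fails to exist, these are read as Lipschitz bounds.

Change the records in at most two strata, and mark the new values with a tilde. Then $\hat t$, $n$ and $w$ change by $O(H^{-1})$, and
$$\tilde x-x=\sqrt H\,n^T(\tilde t-\hat t)+O(H^{-3/2}).$$
Taylor's theorem gives
$$\tilde q-q=H\,\Gamma_x(x,w)\,n^T(\tilde t-\hat t)+O(L/\sqrt H),\qquad\tilde B-B=O(L\sqrt H).\tag{5}$$

We also have $q=O(L\sqrt H)$ and $\hat t-\hat t^{(1)}=W_{J_1}a_1/2$. Thus (5) implies
$$C_1=\tfrac14W_{J_1}a_1^TBa_1+O(L/\sqrt H).$$
If $J_1\ne J_2$, the linear terms from (5) cancel in $C_2$. If $J_1=J_2$, the coefficient of $q$ in $C_2$ is $O(H^{-1})$. In both cases $C_2=O(L/\sqrt H)$.

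Finally, $\frac14\sum_hW_h^2d_h^TBd_h=w\Gamma_x=\lambda(w)\Psi'(T)$, so the second part of (5) gives
$$C_3=\tfrac14W_{J_1}a_1^TBa_1-\lambda(w)\Psi'(T)+O(L/\sqrt H).$$
Since $D(\hat t)q=\lambda(w)T\Psi(T)$, adding the terms gives $S_f=\lambda(w)f(T)+O(L/\sqrt H)$. $\square$

*Proof of Proposition 3.2.* Divide $[0,1]$ into $m$ equal bins, where
$$m=\max\big\{1,\lfloor(\varepsilon\sqrt H/K_0)^{1/3}\rfloor\big\}.$$
If $m=1$, take $p$ uniform. Otherwise, consider the piecewise linear function that is one at the midpoint of bin $j$, zero at the other midpoints, and constant beyond the two extreme midpoints. Let $\chi_j(u)$ be its value at $2\Phi(-|u|)$. Then $\sum_j\chi_j=1$, $E\chi_j(Z)=1/m$, and $\chi_j$ has Lipschitz constant at most $m$.

Put $f_j=(1-1/m)(\chi_j-1/m)$, and let $I$ indicate that the supplement was drawn. Weighting the correction by its inverse probability (Horvitz and Thompson, 1952), define
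$$\pi_j=\frac1m+\lambda(Hv)f_j(T)+\frac I\varepsilon\big\{S_{f_j}-\lambda(Hv)f_j(T)\big\}.$$
By linearity, $\sum_j\pi_j=1$. The first two terms add to at least $m^{-2}$. By Lemma 3.3, the last term has absolute value at most $K_0m/(\varepsilon\sqrt H)\le m^{-2}$. So the $\pi_j$ are probabilities.

Choose bin $j$ with probability $\pi_j$, and draw $p$ uniformly from that bin. When $\Delta=0$ we have $E\pi_j=1/m+ES_{f_j}=1/m$, which proves (a).

Now suppose $Hv\ge\eta$. A bin with $\chi_j(T)=0$ has $\pi_j\le2m^{-2}$, so these bins have total probability at most $2/m$. In any other bin, $|p-p_W|\le3/(2m)$. The conditional mean of $|p-p_W|$ is thus at most $7/(2m)$, a bound that also holds for $m=1$. Since $m\ge\frac12(\varepsilon\sqrt H/K_0)^{1/3}$, this proves (b). $\square$

## 4 Two Examples

The simulations of Toth (2017) generate outcomes, up to a constant, as $Y_{ij}=\delta G_{ij}+\nu_i+\epsilon_{ij}$, with independent normal cluster effects and errors. Suppose records from this model are drawn under the standard design. Consider a test that is required to be exact only when the outcome is continuous and fully independent of $G$ in the population. Its power is still at most $2\alpha$, however large $\delta$ and $H$ are.

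To see this, start from records with a binary outcome $Y^0$. Replace $Y^0_{ij}$ by $\delta Y^0_{ij}+\nu_i+\epsilon_{ij}$, using freshly generated normal variables, and apply the test. For a binary outcome, $\Delta=0$ means that $Y^0$ is independent of $G$, and then so is the new outcome. The combined procedure is therefore exact on binary populations. For a binary $P$, the proof of Proposition 2.2 uses only binary populations, so the bound $2\alpha$ applies. Taking $Y^0=G$ gives the claim.

For the second example, take $W_h=1/H$ and the population $P^\theta$ with $\theta=\mu/\sqrt{2H}$, where $\mu>0$ is fixed. As $H\to\infty$, $Hv$ tends to $1/32$ in probability and $T$ tends to $N(\mu,1)$ in distribution. Proposition 3.2 therefore applies with any $\eta<1/32$. Table 1 collects the consequences of the four propositions.

| Addition to the standard design | Limiting type II error of exact tests |
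|---|---|
| None, or extra PSUs confined to a fixed half of the strata | $1-\alpha$ for every test |
| One PSU in a uniformly chosen stratum, or one in every stratum | At least $(1-\alpha)/(6\mu^2+3)$; $O\{1/(\alpha\mu^2)\}$ is attained |
| Two PSUs with probability $\varepsilon$, where $\varepsilon\sqrt H\to0$ | At least $(1-\alpha)/(6\mu^2+3)$ |
| The supplement of Section 3.2, where $\varepsilon\sqrt H\to\infty$ | $\Phi(z-\mu)-\Phi(-z-\mu)$ is attained |

*Table 1. Type II error at $P^\theta$, with $z=\Phi^{-1}(1-\alpha/2)$.*

The last entry is the limiting error of the Wald test. It decays exponentially in $\mu^2$, so for large $\mu$ none of the other designs can match it. In particular, an exact test on $2H+2$ PSUs can be more powerful than every exact test on the fixed design with three PSUs per stratum.

## 5 Discussion

Under Conditions 1 and 2, no adjustment of a two-per-stratum sample gives a true permutation test of equal population means with power above $2\alpha$. Some approximation or conservatism is thus unavoidable in a general method such as Toth's. This does not contradict his proposition, which assumes a random-effects model for the weighted residuals. Our null hypothesis also includes populations whose group differences vary among strata and cancel overall.

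The obstruction can be removed at the design stage. With strata of comparable size, two randomly placed PSUs give an exact test that asymptotically agrees with the Wald test. For equal strata, $H^{-1/2}$ is the critical order of the probability with which they must be drawn. We have not determined the best power when $\varepsilon\sqrt H$ has a finite positive limit.

The constructed tests are randomized and are not themselves permutation tests. They are exact over the whole design, including the placement of the extra PSUs. Proposition 2.2 shows that exactness conditional on that placement would leave no local power. The lower bounds concern exact tests and the tests they dominate, so they do not rule out powerful tests that are merely conservative. Sampling PSUs without replacement is not covered, and we do not claim that the exponent $1/3$ in Proposition 3.2 is the best possible.
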